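\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pf}{\mathfrak P}
\newcommand{\Mf}{\mathfrak M}
\newcommand{\Af}{\mathfrak A}
\newcommand{\Bb}{\mathbb B}
\newcommand{\Mb}{\mathbb M}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Do}{\mathsf{do}}
\newcommand{\MAG}{\mathsf{MAG}}
\newcommand{\can}{\mathsf{can}}
\newcommand{\fa}{\mathsf{Fa}}
\newcommand{\Hull}{\mathsf{Hull}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\inv}{\dashrightarrow}
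\newcommand{\into}{\mathrel{{*}\!\!\to}}
\newcommand{\sm}{\setminus}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\smallskip\textbf{#1}}

\title{Causal Identification from Ancestral Graphs and Multiple Experiments under Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Mooij characterized the causal effects that are identifiable from a partial ancestral graph (PAG) and one observational distribution, allowing latent confounding and selection bias. We extend the characterization to data from several experiments. Our criterion combines a linear condition on the nodes that may cause selection with a connectivity condition on the other nodes. For maximal ancestral graphs it is necessary and sufficient for every family of experiments. For PAGs it is necessary for every family, and sufficient under a local assumption that concerns only experiments splitting certain circle components. The family need not contain the observational regime or be closed under subsets, and the identifying functional may be arbitrary. In contrast to the observational case, the causal calculus is incomplete: some identifiable effects have no rational formula, and others have no differentiable one. Deciding the criterion is coNP-complete.
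\end{abstract}

\section{Introduction}

For a known causal graph without selection bias, complete identification methods exist for observational data \cite{TP,SP}, for experiments on all subsets of a given set \cite{BP}, and for arbitrary families of experiments \cite{LCB,Kivva}. A graph learned from data is usually known only through a maximal ancestral graph (MAG) or a partial ancestral graph (PAG) \cite{RS,Z08}. Jaber and coauthors solved the observational identification problem for PAGs without selection bias \cite{J19,J22}. Chen and Mooij \cite{CM} removed that assumption. They proved that their algorithm sIDP, and with it their causal calculus, is complete for causal effects in the selected population.

Their completeness theorem concerns a single observational distribution. When sIDP fails, one would like to know whether the available experiments help.

\begin{question}\label{q}
Given a MAG or a PAG and a family of experiments, all subject to the same latent selection mechanism, which causal effects are identifiable?
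\end{question}

Solving the problem separately for every represented graph does not answer this question. An effect can be identifiable in each graph while the experiments fail to reveal which formula applies (Example~\ref{ex:each}).

Besides \cite{CM}, the closest work is that on general identifiability \cite{LCB,Kivva} and on interventional factor models \cite{BH}, where the graph or the factorization is known. Effects in a selected population with a known graph are studied in \cite{Abouei}. The recent extension of PAG identification to counterfactuals \cite{PL} uses observational data and excludes selection.

\subsection{Idea behind our approach}

Identification fails when two models agree on the data and disagree on the effect. The two models may have different graphs, so our criterion is about pairs. We treat the nodes without arrowheads, which may cause selection, separately from the others.

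Consider a node without arrowheads. Up to normalization, the logarithm of its conditional density given the other such nodes is a sum of terms. Each term depends on the experiment only through one clique of neighbours, and these cliques are disjoint. Comparing two such sums is linear algebra.

The other nodes contribute one factor per district. In a given model, this factor takes the same value in two regimes that have the same \emph{hull}, a set that we read off the graph. The two models may have different hulls. We therefore pass an equality along a sequence of experiments, keeping alternately the first and the second hull fixed. If no such sequence exists, we construct two models that disagree.

\subsection{Overview of the main results}

These two ideas give conditions (C1) and (C2) of Definition~\ref{def:crit}. We prove the following.
\begin{enumerate}
\item The conditions are necessary for every MAG or PAG and every family of experiments (Theorem~\ref{thm:nec}).
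\item They are sufficient, on general state spaces, for every \emph{admissible} family (Theorem~\ref{thm:suf}). For a MAG all families are admissible, so Question~\ref{q} is answered in full. For a PAG, admissibility restricts only experiments that split one kind of circle component. The observational problem of \cite{CM} is always admissible.
\item The completeness of the causal calculus does not extend to experiments, even for MAGs (Theorem~\ref{thm:calc}).
\item Deciding identifiability for admissible families is coNP-complete (Theorem~\ref{thm:conp}).
\end{enumerate}
For inadmissible families on PAGs we obtain only necessity. Example~\ref{ex:adm} shows that sufficiency can fail there.

\subsection{Outline}

Section~\ref{sec:frame} sets up the problem, Section~\ref{sec:crit} states the criterion, and Section~\ref{sec:cons} gives its consequences. Appendix~\ref{app:aux} contains auxiliary results, and Appendices~\ref{app:crit} and~\ref{app:cons} prove the theorems.

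\section{Causal MAGs and PAGs with experiments}\label{sec:frame}

\subsection{Basic framework}

An \emph{sADMG} $\Af$ is an acyclic directed mixed graph on observed nodes $V$ and latent selection nodes $S$. A path is \emph{inducing} if each non-endnode is a collider and an ancestor of an endnode or of $S$. An inducing walk between distinct nodes can be shortened to an inducing path. In $\MAG(\Af)$, two nodes of $V$ are adjacent iff an inducing path joins them. The edge between $a$ and $b$ has a tail at $a$ if $a$ is an ancestor of $\{b\}\cup S$, and an arrowhead otherwise.

Throughout, $\Pf$ is either a MAG or the completely oriented PAG of a Markov equivalence class of MAGs, without input nodes. We write $[\Pf]$ for the set of sADMGs whose MAG equals $\Pf$ or belongs to that class, respectively.

An edge of $\Pf$ with exactly one arrowhead is an \emph{arrow}, written $a\to b$ whether the mark at $a$ is a tail or a circle. We write $a\sim b$ for an edge without arrowheads. Let
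\[
U=\{v\in V:\text{no edge of $\Pf$ has an arrowhead at }v\},\qquad W=V\sm U .
\]
A \emph{clique} is a set of nodes pairwise joined by $\sim$. A \emph{bucket} is a $\sim$-component of $W$. The \emph{districts} of $T\subseteq V$ are its components under the edges $\bi$ of $\Pf$ inside $T$. A set with exactly one district is \emph{$\bi$-connected}.

We use three known facts. The first two are trivial for a MAG, whose buckets are single nodes.
\begin{itemize}
\item[(F1)] No edge $\sim$ joins $U$ to $W$. If $b,b'$ lie in one bucket, then $a\to b$ iff $a\to b'$, and $a\bi b$ iff $a\bi b'$. In particular, all edges inside a bucket are of type $\sim$. See \cite[Lemmas A.1, A.2]{Z08} and the lemma ``Property of buckets'' in \cite{CM}.
\item[(F2)] Every bucket is chordal. Make all arrows directed edges, make all edges inside $U$ undirected, and orient each bucket acyclically without unshielded colliders. Every graph so obtained is a MAG in the class \cite[Section 3.3]{Z06}; see also property (P4) in \cite{CM}. We call these MAGs the \emph{orientations} of $\Pf$.
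\item[(F3)] Two nodes are $m$-separated by $\Sigma$ in $\MAG(\Af)$ iff they are $m$-separated by $\Sigma\cup S$ in $\Af$ \cite[Theorem 4.18]{RS}.
\end{itemize}
By maximum cardinality search \cite{TY}, a bucket can be oriented along an order that begins with any prescribed ordered clique.

By (F1), a sequence of arrows from bucket to bucket yields a path of arrows between nodes. Since orientations are ancestral, the buckets can be ordered so that all arrows point forward. For the same reason, no edge $\bi$ joins two buckets connected by such a sequence. We also note the following consequence of (F1):
\begin{equation}\label{eq:dagger}
\parbox{0.85\textwidth}{if $T$ is $\bi$-connected and $|T|\ge2$, then every subset of $W$ meeting exactly the same buckets as $T$ is $\bi$-connected.}
\end{equation}

\begin{definition}[Invisible edges \cite{Z08b}]
A directed edge $a\to b$ of an orientation $\Mf$ is \emph{visible} if it has a \emph{witness}. This is a walk $e\into v_1\bi\cdots\bi v_k=a$ in $\Mf$, with $k\ge1$, such that every $v_i$ is a parent of $b$ and $e$ is not adjacent to $b$. Otherwise we write $a\inv b$. For $T\subseteq W$ let
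\[
J_\Mf(T)=\{c\in V\sm T: c\inv t\text{ in $\Mf$ for some }t\in T\}.
\]
\end{definition}

\subsection{Causal identification}

We consider acyclic structural causal models on standard Borel spaces, with binary selection variables, that are compatible with some $\Af\in[\Pf]$. Compatibility means that each mechanism reads only its parents and exogenous variables, and that the mutually independent exogenous variables are shared only across bidirected edges.

Fix $\sigma$-finite reference measures $\mu_v$, with products $\mu_D$. Following \cite{CM}, $\Mb^+(\Pf)$ consists of the models in which, for all $D\subseteq V$ and all $x_{V\sm D}$, the kernel
\[
\mathrm P\big(X_D\mid X_S=1\,\|\,\Do(x_{V\sm D})\big)
\]
is defined and has a strictly positive density $q[D]$ with respect to $\mu_D$. The intervention comes first and the selection second. We regard $q[D]$ as a function of $x_V$. Statements about such functions hold $\mu_V$-almost everywhere, hence everywhere on finite spaces with counting measure.

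\begin{definition}[Identifiability from a design]
A \emph{design} is a family $\Zc$ of subsets of $V$. Its \emph{data} are the densities $q[V\sm Z]$ for $Z\in\Zc$. Let $A,B\subseteq V$ be disjoint, with $A\neq\emptyset$. The \emph{effect} $\mathrm P(X_A\mid X_S=1\,\|\,\Do(X_B))$ is \emph{identifiable} if any two models in $\Mb^+(\Pf)$ with the same observed spaces, reference measures and data have the same effect.
\end{definition}

No faithfulness is assumed. The design $\{\emptyset\}$ gives the problem of \cite{CM}. From now on $A$ and $B$ are fixed.

\section{Identification criterion}\label{sec:crit}

\subsection{Graphical notions}

Let $\Dc\supseteq A$ be the set of nodes with a path to $A$ in $V\sm B$ that consists of forward arrows and edges $\sim$. For orientations $\Mf,\Mf'$, let $\Ac(\Mf,\Mf')$ be the set of nodes of $W$ with a path to $A$ in $V\sm B$ that is directed towards $A$ in both. Thus $A\cap W\subseteq\Ac(\Mf,\Mf')\subseteq\Dc$.

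The next notion adapts the hedge hull of \cite{AEK} to invisible edges.

\begin{definition}[Hull]
Let $\Mf$ be an orientation and let $\Delta\subseteq W$ be $\bi$-connected. A set $H$ with $\Delta\subseteq H\subseteq V$ is \emph{rooted} if
\begin{enumerate}
\item every node of $H\sm\Delta$ has an $\Mf$-child in $H$, and
\item every district of $H$ meets $\Delta\cup J_\Mf(\Delta)$.
\end{enumerate}
Unions of rooted sets are rooted. For $Z\cap\Delta=\emptyset$, the \emph{hull} $\Hull_\Mf(\Delta;Z)$ is the largest rooted set disjoint from $Z$.
\end{definition}

The hull is computed in polynomial time by repeatedly deleting offending nodes and districts from $V\sm Z$. Since $\Delta\cup\{c\}$ is rooted for $c\in J_\Mf(\Delta)$, the hull determines $Z\cap J_\Mf(\Delta)$.

\begin{definition}[Bridge]
A \emph{bridge} for $(\Mf,\Mf',\Delta)$ is a sequence $B=Z_0,Z_1,\dots,Z_m,Z_{m+1}=B$, with $m$ odd, such that $Z_1,\dots,Z_m\in\Zc$ are disjoint from $\Delta$ and
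\begin{align*}
\Hull_\Mf(\Delta;Z_i)&=\Hull_\Mf(\Delta;Z_{i+1})&&\text{for even }i,\\
\Hull_{\Mf'}(\Delta;Z_i)&=\Hull_{\Mf'}(\Delta;Z_{i+1})&&\text{for odd }i.
\end{align*}
\end{definition}

Equivalently, form a bipartite graph with the $\Mf$-hulls on one side and the $\Mf'$-hulls on the other. Each $Z\in\Zc$ disjoint from $\Delta$ contributes an edge between its two hulls. A bridge is a walk between the two hulls of $B$.

\begin{definition}[The criterion]\label{def:crit}
\leavevmode
\begin{itemize}
\item[(C1)] For every $t\in\Dc\cap U$ and any two partitions $\pi,\pi'$ of $\{u:u\sim t\}$ into cliques, there are real numbers $\lambda_Z$ such that
\begin{equation}\label{eq:lin}
\sum_{Z\in\Zc,\ t\notin Z}\lambda_Z\,\one[Z\cap H=\emptyset]=\one[B\cap H=\emptyset]
\end{equation}
for $H=\emptyset$ and for every subset $H$ of a part of $\pi$ or $\pi'$.
\item[(C2)] For any two orientations $\Mf,\Mf'$, possibly equal, and every district $\Delta$ of $\Ac(\Mf,\Mf')$, there is a bridge for $(\Mf,\Mf',\Delta)$.
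\end{itemize}
\end{definition}

For $\pi=\pi'$, system \eqref{eq:lin} is a local form of the system of exponents that Bravo-Hermsdorff and coauthors \cite{BH} use for a known factorization.

\begin{definition}[Admissible design]
A bucket is \emph{loose} if it meets $\Dc$, is not a clique, and has no edge $\bi$ to $\Dc$. The design is \emph{admissible} if $Z\sm\{v\}\in\Zc$ whenever $Z\in\Zc$, $\Bb\not\subseteq Z$ is a loose bucket, and $v\in Z\cap\Bb$.
\end{definition}

Every design is admissible when there is no loose bucket. Otherwise, only experiments that target part of a loose bucket are constrained. In particular, nothing is required about targets in $U$.

\subsection{Soundness and completeness}

\begin{theorem}[Main result I: the criterion is necessary]\label{thm:nec}
Let $\Zc$ be any design. If (C1) or (C2) fails, then two models in $\Mb^+(\Pf)$ with four-valued observed variables have the same data and different effects.
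\end{theorem}

\begin{theorem}[Main result II: the criterion is exact]\label{thm:suf}
Let $\Zc$ be admissible. The effect is identifiable if and only if (C1) and (C2) hold.
\end{theorem}

A MAG has only one orientation, and then a bridge can be taken to have $m=1$.

\begin{corollary}[MAGs and arbitrary experiments]
Let $\Mf$ be a MAG and $\Zc$ any design. The effect is identifiable if and only if (C1) holds and every district $\Delta$ of $\Dc\cap W$ has an experiment $Z\in\Zc$ with $Z\cap\Delta=\emptyset$ and $\Hull_\Mf(\Delta;Z)=\Hull_\Mf(\Delta;B)$.
\end{corollary}

If the number of undirected edges at each node is bounded, this test takes time polynomial in $|V|$ and $|\Zc|$.

\begin{remark}[Observational data]
For $\Zc=\{\emptyset\}$, condition (C1) says that no edge $\sim$ joins $\Dc\cap U$ to $B$. Condition (C2) says that all the hulls $\Hull_\Mf(\Delta;\emptyset)$ occurring in it avoid $B$. This describes exactly the effects that sIDP identifies. Our proofs do not use the identification theorems of \cite{CM}.
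\end{remark}

\section{Consequences of the criterion}\label{sec:cons}

\subsection{Causal calculus}

\begin{example}[A square root]\label{ex:root}
Let $\Pf$ be the undirected star with centre $t$ and leaves $B=\{b_1,b_2,b_3\}$, and let $A=\{t\}$. The design consists of $\emptyset$ and the three pairs of leaves. Condition (C2) is vacuous. Condition (C1) holds with $\lambda_\emptyset=-\frac12$ and $\lambda_Z=\frac12$ for the pairs. Let $p_Z$ be the conditional density of $X_t$ given the remaining variables under $q[V\sm Z]$. Equation \eqref{eq:logs} below gives
\[
p_B\ \propto\ \sqrt{p_{\{b_1,b_2\}}\,p_{\{b_1,b_3\}}\,p_{\{b_2,b_3\}}\,/\,p_\emptyset}\qquad\text{as a function of }x_t .
\]
\end{example}

The next examples use the following \emph{star PAGs}. Take disjoint stars, each directed from its centre to its leaves. Add nodes $p,p',o$, the edge $p'\to o$, and edges $p\to v\bi o$ for every node $v$ of a star. This is a MAG; let $\Pf$ be its PAG. The added arrowheads belong to unshielded colliders, so they appear in $\Pf$. Reversing one star edge gives an equivalent MAG, because its endnodes have the same spouses and the same other parents \cite{ZS}. Hence each star is a bucket.

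Let $A$ consist of $o$ and the centres, let $B$ be the set of leaves, and let all experiments be subsets of $B$. No bucket is loose, and (C1) holds for every non-empty design. The only district in (C2) is $A$. An orientation $\Mf$ is specified by the set $\alpha$ of leaves that are parents of their centres, at most one per star, and
\begin{equation}\label{eq:star}
\Hull_\Mf(A;Z)=(V\sm B)\cup(\alpha\sm Z).
\end{equation}
In every model, the leaves outside some such set $\alpha$ have no children (Lemma~\ref{lem:sat}).

\begin{example}[Identifiable in each graph only]\label{ex:each}
Take one star with two leaves and $\Zc=\{\{b_1\},\{b_2\}\}$. In each graph one leaf has no children, so the experiment on the other leaf gives the effect. By \eqref{eq:star}, there is no bridge for $\alpha=\{b_1\}$ and $\alpha'=\{b_2\}$. The effect is therefore not identifiable from $\Pf$.
\end{example}

\begin{example}[A median]\label{ex:med}
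Take one star with three leaves, and let $\Zc$ consist of the three pairs of leaves. For any $\alpha,\alpha'$, an experiment containing both gives a bridge. In each model at least two of the three experimental laws of $X_A$ equal the effect. Its density is the pointwise median of their densities.
\end{example}

\begin{theorem}[Main result III: the causal calculus is incomplete]\label{thm:calc}
Already for binary variables, no rational function of the data computes the effect in Example~\ref{ex:root}, and no differentiable function computes it in Example~\ref{ex:med}. Hence neither effect can be derived by the causal calculus together with marginalization, conditioning and products.
\end{theorem}

\subsection{Complexity and the role of admissibility}

The criterion quantifies over exponentially many objects. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test can replace it.

\begin{theorem}[Main result IV: complexity]\label{thm:conp}
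Given $\Pf$, $A$, $B$ and an explicitly listed admissible design, deciding identifiability is coNP-complete.
\end{theorem}

\begin{example}[Admissibility cannot be omitted]\label{ex:adm}
Let $\Pf$ have the bucket $a\sim v\sim w$ and two non-adjacent nodes with arrows into all three. Take $A=\{a\}$, $B=\emptyset$ and $\Zc=\{\{a\},\{w\}\}$. Condition (C1) is trivial. The experiment $\{w\}$ gives a bridge for $\Delta=\{a\}$. The districts $\{v\}$ and $\{w\}$ occur only when $v\to a$ in both orientations, and then $\{a\}$ gives a bridge. So (C2) holds.

Let all variables be signs, let $\xi$ be a uniform latent sign, and let $0<\varepsilon<1/3$. Consider two models, in which unmentioned variables are independent and uniform:
\begin{align*}
&X_a=\xi,&&\mathbb E[X_v\mid X_a,\xi]=\varepsilon(\xi+1-X_a\xi);\\
&X_w=\xi,&&\mathbb E[X_v\mid X_w,\xi]=\varepsilon X_w\xi,\qquad\mathbb E[X_a\mid X_v]=\varepsilon X_v.
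\end{align*}
They belong to $\Mb^+(\Pf)$, with orientations $a\to v\to w$ and $w\to v\to a$. Under $\Do(X_w)$, both give $(X_a,X_v)$ the law $(1+\varepsilon x_ax_v)/4$. Under $\Do(X_a)$, both give $(X_v,X_w)$ the law $(1+\varepsilon x_v)/4$. Yet $\mathbb EX_a$ is $0$ in the first model and $\varepsilon^2$ in the second.
\end{example}

\section{Discussion}

The characterization of \cite{CM} extends to arbitrary experiments for MAGs and to admissible designs for PAGs, while the completeness of the calculus does not. The case left open is a PAG with a loose bucket that the design splits inadmissibly. As Example~\ref{ex:adm} shows, a discrepancy can then reach the outcome through an edge that the two models orient differently, and (C2) does not detect this.

We have not treated input nodes or conditional effects. We have also assumed that each experiment records all observed variables at all intervention values. Estimation needs separate study, since an identifying functional may fail to be differentiable.

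\appendix

\section{Auxiliary results}\label{app:aux}

\subsection{Graphs}

\begin{lemma}[Invisible edges]\label{lem:inv}
Let $a\inv b$ in an orientation.
\begin{enumerate}
\item Every parent of $a$ is a parent of $b$.
\item If $e\bi a$, then $e\bi b$ or $e\inv b$.
\item If $K\ni a$ is $\bi$-connected and has no edge $\bi$ to $b$, then $k\inv b$ for all $k\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $e\into a$, then $e$ is adjacent to $b$ by invisibility. Ancestrality forces an arrowhead at $b$, and a tail at $e$ if $e\to a$. If $e\bi a$ and $e\to b$, a witness for $e\to b$ would extend to one for $a\to b$. This proves (1) and (2). Iterating (2) gives (3).
\end{proof}

\begin{lemma}[Buckets]\label{lem:bucket}
Let $\Bb$ be a bucket and $\Mf$ an orientation.
\begin{enumerate}
\item If $c$ has arrows into $\Bb$, the visibility of $c\to a$ in $\Mf$ is the same for all $a\in\Bb$. It does not change when $\Bb$ is reoriented.
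\item If $\Bb$ is oriented along an order beginning with a clique $C$ whose last node is $v$, then $C\sm\{v\}\subseteq J_\Mf(\{v\})$.
\item Every $d\in\Dc$ has a path to $A$ in $V\sm B$ consisting of edges $\sim$ followed by arrows. If $d$ has an arrow into $\Dc$, it has such a path consisting of arrows only.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $e\into v_1\bi\cdots\bi v_k=c$ be a witness for $c\to a$. If $v_i\in\Bb$, then $i<k$ and $v_{i+1}\bi a$ by (F1), although $v_{i+1}$ is a parent of $a$. So all $v_i$ lie outside $\Bb$ and are parents of all of $\Bb$. The node $e$ is not a descendant of $v_1$, so it is neither in $\Bb$ nor a child of $\Bb$. It has no edge into $\Bb$, since it is not adjacent to $a$. The same witness therefore works for every node and every orientation of $\Bb$.

(2) Consider a witness for $c\to v$ with $c\in C$. If $k\geq2$, then $v_{k-1}\bi v$, which is impossible. If $k=1$, then either $e\notin\Bb$, or $e$ precedes $c$ and lies in $C$. In both cases $e$ is adjacent to $v$.

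(3) By (F1), any segment $a\to b\sim c$ can be shortened to $a\to c$.
\end{proof}

Let $\can(\Mf)$ be the following sADMG. It has the directed and bidirected edges of $\Mf$. For each clique $K\subseteq U$ of size one or two, it has a childless selection node with parent set $K$. Its observed ancestors of selection are exactly $U$. An inducing path through a selection node has length two, and every other inducing path is an inducing path of $\Mf$. Hence $\MAG(\can(\Mf))=\Mf$.

The next lemma is related to the loyal equivalent graphs of \cite{ZS}.

\begin{lemma}[Saturation]\label{lem:sat}
Every $\Af\in[\Pf]$ is a subgraph of an sADMG $\Af^+$ such that $\Mf=\MAG(\Af^+)$ is an orientation and $\can(\Mf)\subseteq\Af^+$. Each node of $W$ has the same children in $\Af^+$ as in $\Mf$.
\end{lemma}

\begin{proof}
Orient the buckets along a topological order of $\Af$. Nodes of $W$ are not ancestors of $S$, so every arrowhead introduced is present in $\MAG(\Af)$. All unshielded colliders of $\MAG(\Af)$ appear in $\Pf$, so none is created. We obtain an orientation $\Mf$.

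Let $\Af^+$ be the union of $\Af$ and $\can(\Mf)$, with disjoint sets of selection nodes. Every directed edge of $\Af$ between observed nodes that has an endnode in $W$ is an edge of $\Mf$. So $\Af^+$ is acyclic, has the stated children, and gives the marks of $\Mf$ to the adjacencies of $\Mf$. It remains to exclude new adjacencies.

Let $e,b$ be non-adjacent in $\Mf$. Let $N$ consist of $U$ and the $\Mf$-ancestors of $\{e,b\}$, and put $\Sigma=N\sm\{e,b\}$. Since $N$ is closed under parents and undirected neighbours, a path from $e$ to $b$ in $\Mf$ that is open given $\Sigma$ stays in $N$. Its non-endnodes are then colliders, so they lie outside $U$, and the path is inducing. Thus $\Sigma$ separates $e$ and $b$ in $\Mf$. By Markov equivalence and (F3), $\Sigma\cup S$ separates them in $\Af$.

Suppose that $\Af^+$ has an inducing path from $e$ to $b$. It cannot use a new selection node, so it lies in $N\cup S$, which is closed under parents in $\Af$. Replace each of its $\Mf$-edges by an inducing path of $\Af$. Such a path has an arrowhead wherever the edge does, because a tail at an endnode would make that node an ancestor of the other endnode or of $S$. We get a collider walk of $\Af$ inside $N\cup S$, and hence a collider path. It is open given $\Sigma\cup S$, a contradiction.
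\end{proof}

After adding selection variables that are constantly $1$, a model compatible with $\Af$ is compatible with $\Af^+$. We call $\Af^+$ \emph{saturated}.

\subsection{Kernels}

Fix a model in $\Mb^+(\Pf)$ with saturated graph $\Af$ and orientation $\Mf$, and write $J=J_\Mf$. Put
\[
r[D]=q[D]\cdot\mathrm P\big(X_S=1\,\|\,\Do(x_{V\sm D})\big).
\]
For $\Gamma\subseteq V\cup S$, let $\fa(\Gamma)$ be the set of observed nodes that lie in $\Gamma$ or have an $\Af$-child in $\Gamma$. We need the factorization of Tian and Pearl \cite{TP} in the following form.

\begin{lemma}[Factorization]\label{lem:fac}
\leavevmode
\begin{enumerate}
\item If $v\in V\sm D$ has no $\Af$-child in $D\cup S$, then $r[D]=\int r[D\cup\{v\}]\,d\mu_v$, and this does not depend on $x_v$.
\item There are functions $r_\Gamma$ of $x_{\fa(\Gamma)}$, for $\Gamma\subseteq V\cup S$, with the following property. If $D\cup S$ is partitioned into sets $\Gamma_j$ with no bidirected edges of $\Af$ between them, then $r[D]=\prod_jr_{\Gamma_j}$.
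\end{enumerate}
\end{lemma}

\begin{proof}
In (1), intervening on $v$ does not change $X_{D\cup S}$.

For (2), substitute $1$ for every selection variable that occurs as an argument. This changes neither the event $X_S=1$ nor the observed values on it. Start from the law of the exogenous variables read by $\Gamma$, and visit $\Gamma\cap V$ in a fixed topological order. At $v$, let $\kappa_v$ be the law of the output of its mechanism with parent values $x$. Then condition the exogenous law on that output being $x_v$. At the end, let $w_\Gamma$ be the conditional probability that all selection mechanisms in $\Gamma$ output $1$. Define $r_\Gamma$ as $w_\Gamma$ times the densities of the $\mu_v$-absolutely continuous parts of the $\kappa_v$. All these objects have jointly measurable versions \cite[Chapter 1]{Kal}.

The sets $\Gamma_j$ read independent exogenous variables. Observing the nodes of $D$ in order preserves this independence, since each observation conditions only one group. Thus $r[D]\mu_D$ is the iterated product of the $\kappa_v$, weighted by $\prod_jw_{\Gamma_j}$. Taking absolutely continuous parts proves (2).
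\end{proof}

As in the Hammersley--Clifford theorem, we use M\"obius inversion:
\[
m(H)=\sum_{D\subseteq H}(-1)^{|H\sm D|}\log r[D],\qquad\log r[D]=\sum_{H\subseteq D}m(H).
\]
Call $H\subseteq V$ \emph{linked} if any two of its nodes are joined by a bidirected path of $\Af$ inside $H\cup S$. If $H$ is not linked, Lemma~\ref{lem:fac}(2) writes $\log r[D]$, for $D\subseteq H$, as $g_1(D\cap H_1)+g_2(D\cap H_2)$ for a proper partition $H_1,H_2$ of $H$. Then $m(H)=0$.

Fix a topological order of $\Mf$ with $U$ first. The \emph{core} of a linked set $H\not\subseteq U$ is the district of $H$ containing its last node. It is a subset of $W$.

\begin{lemma}[Cores]\label{lem:core}
If $H\not\subseteq U$ is linked and has core $K$, then $H\sm K\subseteq J(K)$.
\end{lemma}

\begin{proof}
Let $b\in H\sm K$. Follow a bidirected path of $\Af$ inside $H\cup S$ from $b$ until it first reaches $K$, at $a$. List its observed nodes as $a,h_1,\dots,h_k=b$. We show $h_i\inv a$ by induction.

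If $h_1,\dots,h_{i-1}$ are parents of $a$, the segment from $a$ to $h_i$ is inducing. So $a$ and $h_i$ are adjacent in $\Mf$. Their edge is not undirected, as $a\in W$, and not bidirected, as $h_i\notin K$. Write it as $u\to w$. A witness for it, followed by the segment, would be an inducing walk of $\Af$ from the first node of the witness to $w$. These nodes are non-adjacent, so $u\inv w$.

If $a\inv h_i$, then the last node of $H$ is a parent of $h_i$ by Lemma~\ref{lem:inv}(3), which is impossible. Hence $h_i\inv a$.
\end{proof}

Let $E\subseteq V$ be the set of nodes that are not intervened on. For $T\subseteq E\cap W$ define
\[
\log\Phi_E[T]=\sum\big\{m(H): H\subseteq E\text{ linked},\ H\not\subseteq U,\ \text{the core of $H$ lies in }T\big\}.
\]
These functions play the role of the region factors of \cite{J19,CM}. Call $T$ \emph{reachable} if it arises from $E\cap W$ by repeatedly deleting a sink (a node without a child in the current set) or passing to a district. A subset of $T$ is \emph{ancestral in $T$} if it contains all its parents that lie in $T$.

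\begin{lemma}[District kernels]\label{lem:phi}
\leavevmode
\begin{enumerate}
\item $\Phi_E[E\cap W]$ is the conditional density of $X_{E\cap W}$ given $X_{E\cap U}$ under $q[E]$.
\item $\Phi_E[T]$ is the product of $\Phi_E[\Delta]$ over the districts $\Delta$ of $T$.
\item For fixed $T$, the function $\Phi_E[T]$ depends on $E\supseteq T$ only through $E\cap J(T)$.
\item Let $T$ be reachable. Among the coordinates in $W$, $\Phi_E[T]$ depends only on those of $T$ and its parents. If $T'$ is ancestral in $T$, then $T'$ is reachable and $\Phi_E[T']=\int\Phi_E[T]\,d\mu_{T\sm T'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Phi_E[E\cap W]=r[E]/r[E\cap U]$, so (1) follows from Lemma~\ref{lem:fac}(1). Part (2) holds because cores are $\bi$-connected, and (3) follows from Lemma~\ref{lem:core}.

For (4), put $N=E\cap J(T)$. Call $T$ \emph{closed} if there are no $t\in T$ and $c\in N$ with $t\bi c$ or $t\inv c$. The set $E\cap W$ is closed, since then $N\subseteq U$. Deleting a sink does not enlarge $N$, so it preserves closedness. Let $\Delta$ be a district of a closed set $T$, and let $c\in E\cap J(\Delta)$. Then $c\in N\cup(T\sm\Delta)$, so $c$ has no edge $\bi$ to $\Delta$. An edge $t\inv c$ with $t\in\Delta$ would make all nodes of $\Delta$ parents of $c$, by Lemma~\ref{lem:inv}(3), although one is a child of $c$. So reachable sets are closed.

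Let $T$ be closed, let $v$ be a sink of $T$, and let $T'$ be $T$ or $T\sm\{v\}$. We claim that a linked set $H\subseteq E$ has a core inside $T'$ iff $H\subseteq T'\cup N$ and $H\cap T'\ne\emptyset$. Lemma~\ref{lem:core} gives the forward direction. Conversely, by closedness the core lies inside $T'$ or inside $N$. In the second case Lemma~\ref{lem:core} would give an edge $t\inv c$ from $T'$ to $N$. This proves the claim, and so
\[
\Phi_E[T']=r[T'\cup N]\,/\,r[N].
\]
By Lemma~\ref{lem:inv}(1), a node with an $\Mf$-child in $N$ has one in $T$. Lemma~\ref{lem:fac}(1) now gives the statement about coordinates, and also $\Phi_E[T\sm\{v\}]=\int\Phi_E[T]\,d\mu_v$. Every ancestral subset is obtained by deleting sinks.
\end{proof}

\section{Proofs for Section~\ref{sec:crit}}\label{app:crit}

\subsection{Proof of Theorem~\ref{thm:nec}}

We construct two families of models with observed signs $Y_v\in\{-1,1\}$. Selection variables that are not mentioned are independent fair coins. The first construction randomizes the parity models of \cite{SP}, so that arbitrary linear combinations of them can be realized.

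\begin{lemma}[Functions of the hull]\label{lem:hullmodel}
Let $\Mf$ be an orientation, $\Delta\subseteq W$ a $\bi$-connected set, and $\varphi$ a real function on the rooted sets. For small $|\varepsilon|$ there is a model compatible with an sADMG $\Af\supseteq\can(\Mf)$ with $\MAG(\Af)=\Mf$ and the following property. Under $\Do(y_Z)$, the density of $Y_{V\sm Z}$ relative to the uniform law is
\[
1+\varepsilon\,\varphi\big(\Hull_\Mf(\Delta;Z)\big)\prod_{v\in\Delta}y_v\quad\text{if }Z\cap\Delta=\emptyset,\qquad\text{and $1$ otherwise.}
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the graph.} Order $\Delta$ topologically. For $c\in J_\Mf(\Delta)$, let $a(c)$ be the first $a\in\Delta$ with $c\inv a$. Obtain $\Af$ from $\can(\Mf)$ by adding the \emph{new} edges $c\bi a(c)$. Ancestral relations do not change.

Suppose an inducing path joins two nodes that are non-adjacent in $\Mf$, and choose one with the fewest new edges. It has at least one. Among its new edges choose $c_0\bi a$, with $a=a(c_0)$ as early as possible. Follow the path away from $a$ through $c_0,c_1,\dots$, and suppose that $c_i\inv a$, as holds for $i=0$.

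If $c_i$ is an endnode, replace the segment from $c_i$ to $a$ by $c_i\to a$. Otherwise the next edge is $c_{i+1}\into c_i$. It is not new. Indeed, if $c_i\in\Delta$, then $c_i$ precedes $a$, contrary to the choice of $a$. If $c_{i+1}=a(c_i)$, then $c_{i+1}$ is no later than $a$ and differs from $a$, again a contradiction. By Lemma~\ref{lem:inv}, one of three cases occurs:
\begin{itemize}
\item $c_{i+1}\to c_i$. Then $c_{i+1}$ is an endnode, and we use the shortcut $c_{i+1}\to a$.
\item $c_{i+1}\bi c_i$ and $c_{i+1}\bi a$ in $\Mf$. We use this edge as a shortcut.
\item $c_{i+1}\bi c_i$ and $c_{i+1}\inv a$. We continue with $i+1$.
\end{itemize}
Eventually we get an inducing path with fewer new edges, a contradiction. So $\MAG(\Af)=\Mf$. Moreover, each rooted set is connected by the bidirected edges of $\Af$ inside it.

\step{Step 2: the mechanisms.} Let $\mathcal H$ be the family of rooted sets, and fix $v_0\in\Delta$. For each $H\in\mathcal H$, choose a bidirected spanning tree of $H$ in $\Af$, and a child $\mathrm{ch}_H(u)\in H$ of each $u\in H\sm\Delta$. Put independent uniform latent signs on the edges of these trees, separately for each $H$. Give $v_0$ a private sign $\eta_H$ with mean $\varepsilon_H$.

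Each node $v$ privately draws a uniform label $H\in\mathcal H$. If $v\notin H$, then $Y_v=\zeta_v$ is a private uniform sign. If $v\in H$, let $\zeta_v$ be the product of the signs on the edges at $v$ in the tree of $H$, multiplied by $\eta_H$ if $v=v_0$, and set
\[
Y_v=\zeta_v\prod_{u:\ \mathrm{ch}_H(u)=v}Y_u .
\]

Condition on the labels and intervene on $Z$. The map from $\zeta_{V\sm Z}$ to $Y_{V\sm Z}$ is a bijection. A product of the $\zeta_v$ over a non-empty set $I$ has mean zero unless, for every $H$, the nodes of $I$ labelled $H$ form either $\emptyset$ or $H$. All rooted sets contain $v_0$, which has one label. So the only exception is $I=H$ with all nodes of $H$ labelled $H$. In that case the mean is $\varepsilon_H$, and $\prod_{v\in H}\zeta_v=\prod_{v\in\Delta}Y_v$ if $H\cap Z=\emptyset$. Fourier inversion and averaging over the labels give the density
\[
1+\Big(\sum_{H\in\mathcal H}|\mathcal H|^{-|H|}\varepsilon_H\,\one[H\cap Z=\emptyset]\Big)\prod_{v\in\Delta}y_v .
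\]

\step{Step 3: the coefficients.} The indicator that $Z$ avoids $\Delta$ and has hull $H_0$ equals
\[
\one[H_0\cap Z=\emptyset]\prod_{H\in\mathcal H,\ H\not\subseteq H_0}\big(1-\one[H\cap Z=\emptyset]\big).
\]
Since $\mathcal H$ is closed under unions, this is a linear combination of the functions $\one[H\cap Z=\emptyset]$ with $H\in\mathcal H$. Suitable $\varepsilon_H=O(\varepsilon)$ therefore give the required density.
\end{proof}

\begin{lemma}[Additive selection]\label{lem:selmodel}
Let $\Mf$ be an orientation, $t\in U$, and $\pi$ a partition of $\{u:u\sim t\}$ into cliques. Let $f(Z)=f_0+\sum_{K\in\pi}f_K(Z\cap K)$, with all terms sufficiently small. There is a model compatible with an sADMG $\Af\supseteq\can(\Mf)$ with $\MAG(\Af)=\Mf$, in which the selected law of $Y_{V\sm Z}$ under $\Do(y_Z)$ is proportional to $\exp(y_tf(Z))$.
\end{lemma}

\begin{proof}
For $K\in\pi$, add to $\can(\Mf)$ a selection node $s_K$ with parents $K\cup\{t\}$ and edges $k\bi s_K$ for $k\in K$. Each node of $U$ receives at most one arrowhead, so it is never a collider on a path. An inducing path through $s_K$ thus joins two nodes of the clique $K\cup\{t\}$. The MAG is unchanged.

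Let $Y_v=\xi_v$ for independent uniform exogenous signs $\xi_v$. Expand
\[
\tfrac12\exp\big(y_tf_K(Z\cap K)\big)=\sum_{H\subseteq K}\beta_{K,H}(y_t)\,\one[Z\cap H=\emptyset],
\]
and let $X_{s_K}=1$ with probability $\sum_{H\subseteq K}\beta_{K,H}(Y_t)\prod_{k\in H}Y_k\xi_k$. This is close to $\frac12$. Under $\Do(y_Z)$ and given $Y$, the product has mean $\one[Z\cap H=\emptyset]$, and different parts use independent signs. Finally, let the selection node of $\{t\}$ in $\can(\Mf)$ equal $1$ with probability $\frac12\exp(Y_tf_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
We take $X_v=(Y_v,Y'_v)$, where the second sign carries a discrepancy to $A$. Its mechanisms are the same in both models. Where not specified, it is independent and uniform.

\step{Case 1: (C1) fails for $t,\pi,\pi'$.} By linear algebra, some combination of the indicators in \eqref{eq:lin} vanishes at all $Z\in\Zc$ with $t\notin Z$, but not at $B$. Write it as $f-f'$, with $f$ and $f'$ of the form in Lemma~\ref{lem:selmodel} for $\pi$ and $\pi'$. Scale both down and take the resulting models.

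By Lemma~\ref{lem:bucket}(3), there is a path $t=p_0\sim\cdots\sim p_j\to\cdots\to p_n\in A$ in $V\sm B$. Its first part lies in $U$. Let $Y'_t$ have conditional mean $Y_t/2$. For $1\le i\le j$, let the selection node of $\{p_{i-1},p_i\}$ in $\can(\Mf)$ equal $1$ with probability $(2+Y'_{p_{i-1}}Y'_{p_i})/4$. For $i>j$, let $Y'_{p_i}$ have conditional mean $Y'_{p_{i-1}}/2$.

Under $\Do(x_Z)$, the two selected laws are proportional to $\exp(y_tf(Z))$ and $\exp(y_tf'(Z))$ times a common positive factor. They agree if $Z\in\Zc$ and $t\notin Z$. They also agree if $t\in Z$, since the exponential then cancels in the normalization. Under $\Do(x_B)$, the selected means of $Y'_{p_n}$ are $2^{-n-1}\tanh f(B)$ and $2^{-n-1}\tanh f'(B)$, which differ.

\step{Case 2: (C2) fails for $\Mf,\Mf',\Delta$.} In the bipartite graph of hulls, take the component of $\Hull_\Mf(\Delta;B)$. Let $\varphi$ and $\varphi'$ be its indicator functions on the two sides. They agree on the two hulls of every experiment disjoint from $\Delta$, and take the values $1$ and $0$ on the hulls of $B$. Lemma~\ref{lem:hullmodel}, with a common small $\varepsilon>0$, gives two positive models with the same data.

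Put $\Ac=\Ac(\Mf,\Mf')$. For $u\in\Ac\sm A$, choose $\mathrm{next}(u)\in\Ac$ that is a child of $u$ in both orientations. For $v\in\Ac$, let $\eta_v$ be a private sign with mean $\frac12$, and set
\[
Y'_v=\eta_v\,Y_v^{\one[v\in\Delta]}\prod_{u:\ \mathrm{next}(u)=v}Y'_u .
\]
The data still agree. Under $\Do(x_B)$ we have $\prod_{a\in A\cap W}Y'_a=\prod_{v\in\Delta}Y_v\prod_{v\in\Ac}\eta_v$. Its mean is $2^{-|\Ac|}\varepsilon$ in the first model and $0$ in the second.
\end{proof}

\begin{remark}
Some mechanisms above ignore some of their arguments. To make every edge a functional dependence, put a latent coin on each bidirected edge, and let each node use an independent copy of its private noise for each configuration of its other arguments. No kernel changes.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:suf}}

\begin{proof}
Necessity is Theorem~\ref{thm:nec}. Assume (C1) and (C2), and take two models with the same data. By Lemma~\ref{lem:sat}, we may assume that their graphs $\Af,\Af'$ are saturated, with orientations $\Mf,\Mf'$. Primes refer to the second model. Put $E_*=V\sm B$, $U_0=U\sm(B\cup\Dc)$ and $\Ac=\Ac(\Mf,\Mf')$. We write $g\equiv_th$ if $g-h$ does not depend on $x_t$.

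\step{Step 0: decompose the effect.} Let $D=U_0\cup\Dc$. No node of $E_*\sm D$ has a child in $D\cup S$. So the selected density of $X_D$ under $\Do(x_B)$ is proportional to $r[D]$. Factor $r[D]$ over the bidirected components $\Gamma$ of $\Af$ on $D\cup S$.

No set $\fa(\Gamma)$ meets both $U_0$ and $\Dc$. Otherwise there is a collider walk from some $u\in U_0$ to $\Dc$ with non-endnodes in $\Gamma$. Stop it at its first node $d\in\Dc$. Its non-endnodes then lie in $U_0\cup S$, so it is inducing. Hence $u\to d$ or $u\sim d$, contradicting $u\notin\Dc$.

It follows that $X_\Dc$ and $X_{U_0}$ are independent under $q[E_*]$. The set $\Dc\cap W$ is ancestral in $E_*\cap W$. By Lemma~\ref{lem:phi}, the density of $X_\Dc$ is therefore
\begin{equation}\label{eq:dec}
q[U\sm B](x_{\Dc\cap U}\mid x_{U_0})\prod_{\Delta_0\text{ district of }\Dc\cap W}\Phi_{E_*}[\Delta_0].
\end{equation}

\step{Step 1: the nodes of $U$.} The marginal of $q[V\sm Z]$ on $U\sm Z$ is $q[U\sm Z]$. Let $\Gamma$ now range over the bidirected components of $\Af$ on $U\cup S$. Each $\fa(\Gamma)$ is a clique in $U$, since any two of its nodes are joined by an inducing walk. For $t\in\Dc\cap U$ and $t\notin Z$, Lemma~\ref{lem:fac} gives
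\[
\log q[U\sm Z]\equiv_t\sum_{\Gamma:\ t\in\fa(\Gamma)}\log r_{\Gamma\sm Z}.
\]
The sets $(\Gamma\cap U)\sm\{t\}$ in this sum are disjoint cliques of neighbours of $t$. Complete the non-empty ones to a partition $\pi$ by adding singletons. As a function of $Z$, the sum is a linear combination of the indicators in \eqref{eq:lin}, with coefficients that are functions of $x_V$. Define $\pi'$ in the same way. By (C1),
\begin{equation}\label{eq:logs}
\log q[U\sm B]\equiv_t\sum_{Z\in\Zc,\ t\notin Z}\lambda_Z\log q[U\sm Z]\equiv_t\log q'[U\sm B].
\end{equation}
Thus $q[U\sm B]/q'[U\sm B]$ depends on no coordinate in $\Dc\cap U$. The first factor of \eqref{eq:dec} is the same in both models.

\step{Step 2: districts with at least two nodes.} Let $\Delta_0$ be such a district of $\Dc\cap W$. Let $C$ be the union of the buckets meeting it, and put $\Delta=\Ac\cap C$. By (F1), $\Delta_0=\Dc\cap C$. By Lemma~\ref{lem:bucket}(3), $\Delta$ meets every bucket in $C$. So $\Delta$ is a district of $\Ac$, by \eqref{eq:dagger}.

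An \emph{obstruction} is a $\bi$-connected set $H\supsetneq\Delta$ in which every node of $H\sm\Delta$ has an arrow of $\Pf$ into $H$. Call $Z$ \emph{clean} if it avoids $\Delta$ and meets every obstruction. The set $B$ is clean, because an obstruction avoiding $B$ would lie in $\Ac$, of which $\Delta$ is a district. Obstructions are rooted in every orientation, so either hull of $Z$ determines whether $Z$ is clean. Hence all members of a bridge for $(\Mf,\Mf',\Delta)$ are clean. For clean $Z$ and $E=V\sm Z$, put
\[
\Psi_Z=\int\Phi_E[E\cap C]\,d\mu_{(E\cap C)\sm\Delta}.
\]

\step{Step 2.1: $\Psi_Z=\Psi'_Z$ for clean $Z\in\Zc$.} Let $Z$ be clean. A \emph{trace} is a non-empty intersection of $E$ with a bucket. Start with $T=E\cap W$, and repeat the following operations until neither changes $T$:
\begin{itemize}
\item[(a)] delete a trace outside $C$ that has no arrow into $T$;
\item[(b)] replace $T$ by its district containing $\Delta$.
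\end{itemize}
By (F1), $T$ remains a union of traces containing $E\cap C$. It is reachable in both orientations. By Lemma~\ref{lem:phi}, operation (a) marginalizes $\Phi_E[T]$. After (b), the new kernel is the product of $\Phi_E[T_{\le L}]/\Phi_E[T_{<L}]$ over the retained traces $L$. Here $T_{\le L}$ and $T_{<L}$ are initial segments of the old set $T$ in a fixed order of the buckets with all arrows forward. This identity follows by cancelling the other districts and telescoping. Its terms are marginals of the old kernel. So the final kernel is the same function of $q[E]$ in both models.

The final set is $E\cap C$. Otherwise, choose from each remaining trace outside $C$ a node with an arrow into $T$. By (F1) and \eqref{eq:dagger}, these nodes together with $\Delta$ form an obstruction avoiding $Z$. This proves the claim. It also shows that $E\cap C$ is reachable for every clean $Z$.

\step{Step 2.2: the $\Mf$-hull of a clean set $Z$ determines $\Psi_Z$.} Let $T$ be the set of nodes with a directed $\Mf$-path to $\Delta$ inside $E\cap C$. It is rooted by \eqref{eq:dagger}, so it lies in the hull. As the hull lies in $E$, it determines $T$. Since $T$ is ancestral in $E\cap C$, we have $\Psi_Z=\int\Phi_E[T]\,d\mu_{T\sm\Delta}$, and $E\cap J_\Mf(T)$ avoids $C$. Lemma~\ref{lem:bucket}(1) then gives
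\[
E\cap J_\Mf(T)=\big(E\cap J_\Mf(\Delta)\big)\sm C,
\]
which the hull also determines. The claim follows from Lemma~\ref{lem:phi}(3). The same holds for $\Mf'$ and $\Psi'_Z$.

Along a bridge we now obtain
\[
\Psi_B=\Psi_{Z_1}=\Psi'_{Z_1}=\Psi'_{Z_2}=\Psi_{Z_2}=\cdots=\Psi'_{Z_m}=\Psi'_B .
\]
Since $\Delta_0$ is ancestral in $E_*\cap C$, this says that $\int\Phi_{E_*}[\Delta_0]\,d\mu_{\Delta_0\sm\Ac}$ is the same in both models.

\step{Step 3: districts with one node.} These are the nodes of $\Dc$ in buckets that have no edge $\bi$ to $\Dc$. Let $\Bb$ be such a bucket. For any $Z$ and $E=V\sm Z$, put $k_Z=\Phi_E[E\cap\Bb]$.

Let $T$ be the part of $E$ lying in $\Bb$ or in a bucket with a sequence of arrows to $\Bb$. Both $T$ and $T\sm\Bb$ are ancestral in $E\cap W$, and each node of $E\cap\Bb$ is a district of $T$. So
\begin{equation}\label{eq:k}
k_Z=\frac{\Phi_E[T]}{\Phi_E[T\sm\Bb]}=\prod_{v\in E\cap\Bb}\Phi_E[\{v\}].
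\end{equation}
The first expression shows that $k_Z=k'_Z$ for $Z\in\Zc$. Moreover, $k_Z$ depends on $Z$ only through $Z\cap(\Bb\cup J_\Mf(\Bb))$. For $F\subseteq B\cap\Bb$ define
\[
\ell(F)=\log k_{(B\sm\Bb)\cup F}-\log k'_{(B\sm\Bb)\cup F}.
\]

\step{Step 3.1: one clique at a time.} Let $C$ be a maximal clique of $\Bb$ meeting $\Dc$. Among the paths of Lemma~\ref{lem:bucket}(3) that start in $C$, choose one with the fewest edges $\sim$, and call its first node $v$. Its $\sim$-part has no chord and meets $C$ only in $v$. Reorient $\Bb$ in both $\Mf$ and $\Mf'$ along an order that begins with $C$ and has $v$ last within $C$. There are no unshielded colliders in $\Bb$, so the path becomes directed. Hence (C2) gives a bridge for the two new orientations and $\{v\}$.

By Lemma~\ref{lem:bucket}(1) and (2), all members of this bridge agree with $B$ on $C$, and consecutive members agree alternately on $J_\Mf(\Bb)$ and on $J_{\Mf'}(\Bb)$. If $\Bb=C$, passing along the bridge gives $\ell(B\cap\Bb)=0$.

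Otherwise $\Bb$ is loose. Given $F\subseteq B\cap C$, replace each member $Z$ of the bridge by $(Z\sm\Bb)\cup F$. This only removes nodes of $\Bb$ from sets not containing $v$. By admissibility, the inner members remain in $\Zc$. Passing along the new sequence gives
\begin{equation}\label{eq:l}
\ell(F)=0\qquad\text{for all }F\subseteq B\cap C .
\end{equation}

\step{Step 3.2: combine the cliques.} Let $\Bb$ be loose and $t\in\Dc\cap\Bb$. A node $v\in\Bb$ and its $\Mf$-parents in $\Bb$ form a clique $C_v$. Consider the factor of $v$ in \eqref{eq:k} for $Z=(B\sm\Bb)\cup F$, taken to be $1$ if $v\in F$. By Lemma~\ref{lem:phi}, it depends on $F$ only through $F\cap C_v$, and it depends on $x_t$ only if $t\in C_v$. The same holds in the second model.

So the M\"obius coefficient of $\ell$ at $F$ is $\equiv_t0$ unless $F\cup\{t\}$ is a clique. In that remaining case the coefficient is zero by \eqref{eq:l}. Hence $\ell(B\cap\Bb)\equiv_t0$.

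Whether or not $\Bb$ is loose, $k_B/k'_B$ therefore does not depend on $x_{\Dc\cap\Bb}$. No edge joins $\Dc\cap\Bb$ to $\Bb\sm(B\cup\Dc)$. By \eqref{eq:k} and Lemma~\ref{lem:phi}(4), normalizing $k_B$ over $x_{\Dc\cap\Bb}$ thus gives $\Phi_{E_*}[\Dc\cap\Bb]$. This factor is the same in both models.

\step{Step 4: conclusion.} Let $\Delta_0$ be as in Step 2. A node of $\Delta_0\sm\Ac$ is not in $A$, and by Lemma~\ref{lem:bucket}(3) it has no arrow into $\Dc$. Its children in $\Dc$ lie in its own bucket, and hence in $\Delta_0$. So its coordinate occurs only in the factor $\Phi_{E_*}[\Delta_0]$ of \eqref{eq:dec}. Integrate out all such coordinates. By Steps 1--3, the resulting density is the same in both models, and the effect is one of its marginals.
\end{proof}

\section{Proofs for Section~\ref{sec:cons}}\label{app:cons}

\subsection{Proof of Theorem~\ref{thm:calc}}

\begin{proof}
In Example~\ref{ex:root}, apply Lemma~\ref{lem:selmodel} with $2f(Z)=\log\theta_0+\sum_{b_i\in Z}\log\theta_i$, where $(\theta_0,\dots,\theta_3)$ ranges over a neighbourhood of $(1,1,1,1)$. The odds of $Y_t$ under an intervention on $Z\subseteq B$ are $\theta_0\prod_{b_i\in Z}\theta_i$. The other free variables are independent and uniform. The data are thus rational functions of $\theta_0,\theta_1\theta_2,\theta_1\theta_3,\theta_2\theta_3$. A rational identifying formula would express $\theta_0\theta_1\theta_2\theta_3$ rationally in these quantities on an open set, and hence identically. Changing the signs of $\theta_1,\theta_2,\theta_3$ gives a contradiction.

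In Example~\ref{ex:med}, let $d_0$ be the uniform data. Apply Lemma~\ref{lem:hullmodel} with $\Delta=A$, $\alpha=\{b_i\}$ and $\varphi(H)=\one[b_i\in H]$. The data are $d_0+\varepsilon e_i$, where $e_i$ is supported on the experiment $B\sm\{b_i\}$, and the effect is uniform. With $\varphi=1$, the data are $d_0+\varepsilon(e_1+e_2+e_3)$, and the effect changes at a non-zero rate in $\varepsilon$. A derivative at $d_0$ would vanish on each $e_i$ but not on their sum, which is impossible.

On finite spaces, a derivation by the stated rules yields a rational expression whose denominators are positive on positive data. Both cases exclude such an expression.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conp}}

\begin{proof}
By Theorem~\ref{thm:suf}, non-identifiability is certified by $(t,\pi,\pi')$ or by $(\Mf,\Mf',\Delta)$. The second certificate is checked by computing hulls and testing connectivity. For the first, the equations \eqref{eq:lin} belonging to a part $K$ are equivalent to
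\[
\sum_{Z\in\Zc:\ t\notin Z,\ Z\cap K=F}\lambda_Z=\one[B\cap K=F]\qquad(F\subseteq K).
\]
At most $|\Zc|+1$ of these are non-trivial. So the problem is in coNP.

For hardness, take a CNF formula with at least one clause, and regard its clauses as sets of literals. Form the star PAG with one star per variable, whose two leaves are the literals of that variable. Let
\[
\Zc=\{B\sm(c\cup c'): c,c'\text{ clauses, possibly equal}\}.
\]
This design has polynomial size and is admissible, since no bucket is loose. Orientations correspond to consistent sets $\alpha$ of literals.

If $\alpha$ satisfies the formula, then by \eqref{eq:star} no experiment has the same $\alpha$-hull as $B$. So (C2) fails.

If the formula is unsatisfiable, then for any $\alpha,\alpha'$ there are clauses $c,c'$ with $c\cap\alpha=\emptyset$ and $c'\cap\alpha'=\emptyset$. By \eqref{eq:star}, the sequence
\[
B,\quad B\sm c,\quad B\sm(c\cup c'),\quad B\sm c',\quad B
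\]
is a bridge. Hence the effect is identifiable iff the formula is unsatisfiable.
\end{proof}

\end{document}
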